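# Approximating the Entropic Value-at-Risk of Polynomials in Independent Signs: A Threshold Between Degrees Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract** The *entropic value-at-risk* (EVaR) is efficiently computable for losses that are affine in independent discrete risk factors. This paper determines how far beyond affine losses it can be approximated. Fix the confidence level, and let all probabilities of the factors be bounded below by a constant. We show that the risk premium (EVaR minus mean) of a quadratic loss has a fully polynomial randomized approximation scheme, with no condition on the signs, sizes or rank of the interactions. For cubic losses in fair ±1 factors, the premium is NP-hard to approximate within any constant factor, although the premium of the *conditional value-at-risk* (CVaR) is easy to approximate at every fixed degree. The same threshold holds for portfolio optimization. For quadratic losses, exponentially fine accuracy is #P-hard, and approximation becomes NP-hard if the lower bound on the probabilities is dropped.

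**Keywords** Anti-concentration · Coherent risk measure · Entropic value-at-risk (EVaR) · Hardness of approximation · Ising model · Relative entropy · Stochastic optimization

## 1 Introduction

A coherent risk measure [1] is useful in optimization only if it can be evaluated for the losses that the model produces. This was the motivation of Ahmadi-Javid [3] for proposing the *entropic value-at-risk* (EVaR) as an alternative to the *conditional value-at-risk* (CVaR) [2]. When a loss is affine in independent factors, its moment-generating function factorizes, and its EVaR is the value of an explicit one-dimensional convex problem. The same factorization underlies the Bernstein approximation of Nemirovski and Shapiro [4]. By contrast, the distribution function of such a loss is #P-hard to compute exactly, although it can be approximated [5].

Later papers have studied the norms induced by the EVaR [6], portfolio algorithms [7, 8], and further models with explicit moment-generating functions [9]. Interactions among the factors, however, destroy the factorization. They arise from second-order price sensitivities, products of prices and quantities, and joint defaults. For quadratic perturbations there are tractable conservative bounds [10], but these do not approximate the EVaR to a prescribed accuracy.

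One might expect the quadratic case to be hard already. For ±1 factors, the moment-generating function is then an Ising partition function, which is NP-hard to approximate [11, 12]. Known algorithms assume some structure, such as ferromagnetic interactions [11] or density [13]. The closest to our work is that of Koehler, Lee and Risteski [14], which allows a bounded number of outlying eigenvalues, provided that the negative ones are of bounded size.

In this paper, we show that the boundary lies one degree higher. The confidence level is fixed throughout, and the *premium* is the EVaR minus the mean.

1. For quadratic losses in independent discrete factors whose probabilities are bounded below by a constant, the premium has a fully polynomial randomized approximation scheme (Theorem 3.1). For fair ±1 factors, the exponent of the running time does not depend on the confidence level (Theorem 3.2).
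2. For cubic losses in fair ±1 factors, the premium is NP-hard to approximate within any constant factor (Theorem 4.1).

For these factors, sampling approximates the CVaR premium at every fixed degree. Thus the computational comparison made in [3] is reversed from degree three onward. We know of no earlier result of either kind for the EVaR.

The first result rests on the fact that the EVaR needs the partition function only where the tilted law has bounded relative entropy. We prove that this forces the interactions to have bounded Frobenius norm outside a bounded set of factors. The proof uses the decoupling argument of Costello, Tao and Vu [15]; see [16] for related anti-concentration bounds. The sampling step then follows the strategy of [14].

Maximizing a cubic polynomial over the cube is known to be hard to approximate [17]. This does not give the second result, since maximization is also hard for quadratics. We have to control gain per unit of relative entropy at every scale, and for this we use an operator inequality for games from the work of Dinur and Steurer [18].

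Section 2 fixes the model and collects basic estimates. Sections 3 and 4 treat quadratic and cubic losses, and Sect. 5 applies them to optimization. Section 6 examines the remaining assumptions and higher degrees. Section 7 concludes.

## 2 Mathematical Preliminaries

Let $\Psi=(\Psi_1,\dots,\Psi_m)$, $m\ge2$, consist of independent, finitely supported *factors* with joint law $P$. They are *$\theta$-balanced* if each factor takes each of its values with probability at least $\theta$. They are *fair signs* if each is uniform on $\{-1,1\}$.

A loss $f=f(\Psi)$ has *order $d$* if it is a sum of functions of at most $d$ factors each. These functions and the probabilities are given as rational tables. Polynomials of degree at most $d$ have order $d$, and for fair signs the two notions coincide.

We fix $d\ge2$ and rational numbers $\alpha\in\,]0,1[$ and $\theta>0$, and put $\beta=-\ln\alpha$. Positive constants $c,C$ and those implicit in $O(\cdot)$ may depend on these parameters. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. By [3, Definition 3.1 and Theorem 3.3],

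$$\mathrm{EVaR}_{1-\alpha}(f)=\inf_{z>0}\frac{\ln \mathrm E\,e^{zf}+\beta}{z}=\sup\{\mathrm E_Q f: D_{KL}(Q\|P)\le\beta\}.\tag{1}$$

The premium is $\Delta(f):=\mathrm{EVaR}_{1-\alpha}(f)-\mathrm Ef$, that is, the EVaR of the centered loss. The mean and the variance $\sigma^2$ of $f$ are computable in polynomial time.

An approximation *within factor $R$* is a number in $[\Delta,R\Delta]$. A *fully polynomial randomized approximation scheme* (FPRAS) attains relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$. Taking medians makes the failure probability exponentially small.

We use three standard inequalities. First, if a point $x$ has probability at least $e^{-\ell}$, where $\ell\ge\beta$, then

$$\Delta(f)\ge(\beta/\ell)\,(f(x)-\mathrm Ef).\tag{2}$$

Indeed, by convexity, $(1-\beta/\ell)P+(\beta/\ell)\delta_x$ is feasible in (1).

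Second, let $\Psi$ consist of fair signs, let $\Pi$ be an orthogonal projection of rank $r$, and let $g$ be an independent standard Gaussian vector. Then

$$\mathrm E\,e^{|\Pi\Psi|^2/4}=\mathrm E\,e^{g^T\Pi\Psi/\sqrt2}\le \mathrm E\,e^{|\Pi g|^2/4}=2^{r/2}.\tag{3}$$

Third, for $\theta$-balanced factors and $f$ of order $d$, hypercontractivity [19, Theorem 10.21] gives

$$\|f\|_p\le(p/\theta)^{d/2}\|f\|_2,\qquad p\ge2.\tag{4}$$

The next proposition provides the benchmarks for our results.

**Proposition 2.1** *For losses of order $d$ in $\theta$-balanced factors,*

$$c\,\sigma\le \mathrm{CVaR}_{1-\alpha}(f)-\mathrm Ef\le\Delta(f)\le C\,m^{d/2-1}\sigma .$$

*Moreover, $\mathrm{CVaR}_{1-\alpha}(f)-\mathrm Ef$ has an FPRAS.*

*Proof* Assume $\mathrm Ef=0$. The density $1+(1-\alpha)(1_{f>0}-\Pr(f>0))$ takes values in $[0,1/\alpha]$. Hence the CVaR is at least $(1-\alpha)\|f\|_1/2$, which is at least $c\sigma$ by (4) and Hölder's inequality. The middle inequality is [3, Proposition 3.2].

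Every point has probability at least $\theta^m$, so

$$\|f\|_\infty\le\theta^{-1}\|f\|_m\le Cm^{d/2}\sigma.\tag{5}$$

By (4) and (5), $\|f\|_p\le pK$ for all $p\ge1$, where $K=Cm^{d/2-1}\sigma$. Expanding the exponential gives $\mathrm E\,e^{|f|/(2eK)}\le2$, and (1) yields the upper bound.

Finally, let $F$ be the distribution function of $f$, and $F_n$ its empirical version from $n$ samples. Their CVaRs differ by at most $\alpha^{-1}\int|F-F_n|$. The mean of the integral is at most $n^{-1/2}\int\sqrt{F(1-F)}\le C\sigma n^{-1/2}$, by (4) with $p=4$. Thus $n=O(\varepsilon^{-2})$ suffices. □

## 3 Quadratic Losses

In this section the factors are $\theta$-balanced and $d=2$. Let $\varphi_i$ be the vector formed by an orthonormal basis of the mean-zero functions of $\Psi_i$. Then $|\varphi_i|^2\le1/\theta$. With $\varphi=(\varphi_1,\dots,\varphi_m)$, we can write

$$f=\mathrm Ef+h^T\varphi+\tfrac12\varphi^TJ\varphi,$$

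where $J$ is symmetric and its diagonal blocks $J_{ii}$ vanish. The numbers $\|J_{ij}\|_F^2$ are the variances of the pairwise components of $f$. They are rational and computable in polynomial time.

If the factors in a set $S$ are fixed, the remaining loss has as its matrix the principal submatrix $J^S$ on the other factors, whatever the fixed values are. We denote by $P_f$ the law with density $e^f/\mathrm E\,e^f$ with respect to $P$.

We begin with a combinatorial fact. Given weights $w_{ij}\ge0$ on the pairs of a finite set, let $w(B)$ be the total weight of the pairs inside $B$.

**Lemma 3.1** *Given the weights and a positive integer $q$, one can compute in polynomial time a set $S$ with the following property. If there are no $q$ disjoint sets of weight at least $1$ each, then $|S|\le3q$ and $w(S^c)\le48q^7$.*

*Proof* Let $S_1$ be the vertex set of a maximal matching among the pairs of weight at least $1$. Delete $S_1$, so that all remaining weights are below $1$. Let $S_2$ consist of the remaining vertices of weighted degree at least $6q^2$, and put $S=S_1\cup S_2$. Assume that the $q$ disjoint sets do not exist. Then $|S_1|\le2q$.

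Suppose that $S_2$ contains distinct vertices $v_1,\dots,v_q$. Give $v_l$ color $l$, and color the other vertices outside $S_1$ independently and uniformly with $q$ colors. The weight joining $v_l$ to its own color has mean $\mu\ge5q$ and variance at most $\mu$. It is below $1$ with probability at most $4/\mu<1/q$. Hence some coloring gives every class weight at least $1$, a contradiction. So $|S|\le3q$.

Now suppose that $W=w(S^c)>48q^7$, and color $S^c$ at random. The weight of a class has mean $W/q^2$ and variance at most $\sum_v\deg(v)^2\le12q^2W$, with degrees taken in $S^c$. It is below $1$ with probability at most $48q^6/W<1/q$, again a contradiction. □

The next lemma derives structure from the entropy constraint alone.

**Lemma 3.2** *There are constants $s,F$, depending only on $\alpha$ and $\theta$, and a polynomial-time procedure that assigns to each loss $f$ of order two a set $S$ such that*

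$$D_{KL}(P_f\|P)\le\beta\quad\Longrightarrow\quad |S|\le s\ \text{ and }\ \|J^S\|_F\le F.$$

*Proof* Fix an integer $L\ge2\beta+2$. Apply Lemma 3.1 with $w_{ij}=\|J_{ij}\|_F^2/(50L^2)$ and $q=r^2$, where the constant $r$ is chosen below. Assume the entropy bound. It suffices to exclude the existence of disjoint sets $B_{ab}$, $1\le a,b\le r$, of weight at least $1$.

Add a constant to $f$ so that $\mathrm E\,e^f=1$. Then

$$\mathrm E_{P_f}|f|=D_{KL}(P_f\|P)+2\,\mathrm E\big(e^f[-f]_+\big)\le\beta+1.$$

Thus $P_f(|f|\le L)\ge1/2$, and consequently

$$P(|f|\le L)\ge\gamma:=e^{-L}/2.\tag{6}$$

Suppose that the sets $B_{ab}$ exist. Split each into two parts $B'_{ab},B''_{ab}$ joined by weight at least $1/2$. Put $I_a=\bigcup_bB'_{ab}$ and $I'_b=\bigcup_aB''_{ab}$, and add all unused indices to $I_1$.

Let $x$ and $y$ collect the factors in $\bigcup I_a$ and $\bigcup I'_b$, respectively, and let $x',y'$ be independent copies. Let $\xi_i$ be the difference between $\varphi_i$ and its copy. Then

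$$Y:=f(x,y)-f(x',y)-f(x,y')+f(x',y')=\sum_{a,b}Y_{ab},\qquad Y_{ab}=\sum_{i\in I_a,\,j\in I'_b}\xi_i^TJ_{ij}\xi_j .$$

By (6) and two applications of the Cauchy–Schwarz inequality, all four values of $f$ lie in $[-L,L]$ with probability at least $\gamma^4$. Hence $\Pr(|Y|\le4L)\ge\gamma^4$.

We now bound this probability from above. Since $\xi_i$ has covariance $2I$, we have $\mathrm EY_{ab}^2\ge100L^2$. Call $Y_{ab}$ *large* if $|Y_{ab}|\ge5L$. By (4) and the Paley–Zygmund inequality, each entry is large with probability at least some $c=c(\theta)>0$.

Entries sharing neither a row nor a column are independent, so the number of large entries has variance at most $2r^3$. Except with probability at most $8/(c^2r)$, this number is at least $cr^2/2$. In that case at least $cr/4$ rows are *rich*, meaning that they contain at least $cr/4$ large entries.

Exchanging the two copies on $I_a$ reverses the sign of row $a$, and similarly for columns. Therefore $Y$ has the law of $\sum_a\epsilon_a\sum_b\epsilon'_bY_{ab}$, where $\epsilon_a,\epsilon'_b$ are new independent fair signs. By Erdős's lemma [20], a randomly signed sum with at least $k$ coefficients of absolute value above $4L$ lies in $[-4L,4L]$ with probability at most $k^{-1/2}$.

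Condition on a matrix with at least $cr/4$ rich rows. Each rich row has $|\sum_b\epsilon'_bY_{ab}|\le4L$ with probability at most $2/\sqrt{cr}$. By Markov's inequality, except with probability at most $4/\sqrt{cr}$, at least $cr/8$ row sums exceed $4L$ in absolute value. Applying Erdős's lemma to the signs $\epsilon_a$, we obtain

$$\gamma^4\le\Pr(|Y|\le4L)\le\frac8{c^2r}+\frac{4+\sqrt8}{\sqrt{cr}}.$$

This is false for a sufficiently large constant $r$. □

We next estimate the partition function when the Frobenius norm is bounded. For ±1 factors this follows from [14]. The proof below covers general factors. As in [14], it uses a grid for the large positive eigenvalues and a self-consistent tilt for the rest.

**Lemma 3.3** *Fix $F$. If $\|J\|_F\le F$, then $\mathrm E\,e^f$ can be estimated within relative error $\varepsilon$ in randomized time polynomial in the input length, $\|f\|_\infty$ and $1/\varepsilon$.*

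*Proof* Here constants may also depend on $F$, and we drop the constant term of $f$. Write $\operatorname{diag}A$ for the block-diagonal part of a matrix $A$, and $\operatorname{off}A=A-\operatorname{diag}A$.

Put $\tau=\theta/12$. Split the spectrum to obtain $J=J_+-J_-+J_0$, where $J_\pm\succeq0$ carry the eigenvalues of absolute value above $\tau$. The matrices $J_\pm$ have rank at most $F^2/\tau^2$ and trace at most $F^2/\tau$. Put $K=\operatorname{off}(J_0-J_-)$, so that $\|K\|_F\le F$.

*Step 1: large positive eigenvalues.* Let $\mathcal N$ be a grid that forms a $1$-net of the ball of radius $\sqrt{m/\theta}$ in the range of $J_+$. It has polynomial size. For $y\in\mathcal N$, define

$$f_y=(h+J_+y)^T\varphi-\tfrac12y^TJ_+y+\tfrac12\varphi^TK\varphi .$$

Then

$$f-f_y=\tfrac12(\varphi-y)^TJ_+(\varphi-y)-\tfrac12\varphi^T(\operatorname{diag}J_+)\varphi .$$

The last quadratic form lies between $0$ and $\operatorname{tr}(J_+)/\theta$. Hence $f_y\le f+C$ for every $y$, and $f\le\max_yf_y+F/2$. It follows that

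$$P_f\le C\sum_{y\in\mathcal N}P_{f_y}.\tag{7}$$

*Step 2: a product law for each $y$.* Put $h'=h+J_+y$. For a vector $\eta$, let $\nu_\eta$ be the product law proportional to $e^{\eta^T\varphi}P$, and let $b$ be the mean of $\varphi$ under it. Starting from $\eta=h'$, sweep repeatedly through $i=1,\dots,m$, replacing $\eta_i$ by $h'_i+(Kb)_i$ and updating $b_i$.

Since $K_{ii}=0$, each replacement increases

$$\tfrac12b^TKb-D_{KL}(\nu_\eta\|\nu_{h'})$$

by the relative entropy of the old $i$th marginal with respect to the new one. By Pinsker's inequality, this is at least $\theta/2$ times the squared change in $b_i$. The total increase is at most $Fm/\theta$. Hence one of the first $O(m)$ sweeps changes $b$ by at most $1$ in norm.

Stop after that sweep, and call the resulting law $Q_y$. The vector $u=h'+Kb-\eta$ satisfies $|u|\le F$, because $u_i$ is the $i$th block row of $K$ applied to a vector of norm at most $1$.

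*Step 3: a second moment.* In this step expectations are under $Q_y$. Put $\zeta=\varphi-b$. The density $dP_{f_y}/dQ_y$ is proportional to $e^R$, where $R=u^T\zeta+\frac12\zeta^TK\zeta$ has mean zero. Therefore

$$\mathrm E\Big(\frac{dP_{f_y}}{dQ_y}\Big)^2\le\mathrm E\,e^{2R}\le\big(\mathrm E\,e^{4u^T\zeta}\big)^{1/2}\big(\mathrm E\,e^{2\zeta^TK\zeta}\big)^{1/2}.\tag{8}$$

Hoeffding's lemma gives $\mathrm E\,e^{a^T\zeta}\le e^{|a|^2/(2\theta)}$ for all $a$, which bounds the first factor. For the second, $K=\operatorname{off}J_0-J_-+\operatorname{diag}J_-$ implies

$$\zeta^TK\zeta\le\zeta^T(\operatorname{off}J_0)\zeta+4\operatorname{tr}(J_-)/\theta .$$

The form $\zeta^T(\operatorname{off}J_0)\zeta$ is the average, over all sets $I$ of factors, of $4\zeta_I^TB\zeta_{I^c}$ with $B=(J_0)_{I,I^c}$. The singular values $s_k$ of $B$ are at most $\tau$. With $g$ an independent standard Gaussian vector,

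$$\mathrm E\,e^{8\zeta_I^TB\zeta_{I^c}}\le\mathrm E\,e^{32|B\zeta_{I^c}|^2/\theta}=\mathrm E\,e^{8g^TB\zeta_{I^c}/\sqrt\theta}\le\prod_k\Big(1-\frac{64s_k^2}{\theta^2}\Big)^{-1/2}\le e^{64F^2/\theta^2}.$$

By Jensen's inequality, (8) is bounded by a constant.

*Step 4: sampling.* Let $Q$ be the uniform mixture of the laws $Q_y$. By (7) and the Cauchy–Schwarz inequality,

$$\sum_x\frac{P_f(x)^2}{Q(x)}\le C|\mathcal N|\sum_y\sum_x\frac{P_{f_y}(x)^2}{Q_y(x)}\le C|\mathcal N|^2.$$

We can sample from $Q$ and evaluate its probabilities. The average of $O(|\mathcal N|^2/\varepsilon^2)$ samples of $e^f\,dP/dQ$ therefore has the required accuracy. Working with polynomially many bits changes only the constants above and adds a negligible error. □

We can now prove the first main result.

**Theorem 3.1** *For fixed $\alpha$ and $\theta$, the premium $\Delta(f)$ of losses of order two in $\theta$-balanced factors has an FPRAS.*

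*Proof* We may assume $\mathrm Ef=0$ and $1\le\sigma\le2$. By Proposition 2.1, additive error $O(\varepsilon)$ suffices. By (5), $|f|\le M$ with $M=O(m)$. Put

$$H(t)=t\ln\mathrm E\,e^{f/t}+\beta t,\qquad H(0)=\max f .$$

This function is convex, its minimum is $\Delta(f)$, and

$$H'(t)=\beta-D_{KL}(P_{f/t}\|P).$$

Since $H(t)\ge\beta t$, it has a minimizer $t^*\in[0,M/\beta]$.

Take a rational step between $\varepsilon/(2\beta)$ and $\varepsilon/\beta$, and consider its positive multiples up to the first one above $M/\beta$. The first grid point $\hat t>t^*$ has $H'(\hat t)\ge0$. As $H'\le\beta$ everywhere,

$$D_{KL}(P_{f/\hat t}\|P)\le\beta,\qquad H(\hat t)\le\Delta(f)+\varepsilon .$$

For every grid point $t$, apply Lemma 3.2 to $f/t$, and discard $t$ unless both bounds in its conclusion hold. This test does not require computing a relative entropy, and $\hat t$ passes it.

For each remaining $t$, enumerate the at most $\theta^{-s}$ values of the factors in $S$, and apply Lemma 3.3 to each conditional expectation of $e^{f/t}$. Relative accuracy $\varepsilon/(2+2t)$ gives $H(t)$ within $\varepsilon$. With high probability, the least of these estimates is within $2\varepsilon$ of $\Delta(f)$. □

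Plain sampling cannot replace this algorithm. For fair signs and $\alpha<1/2$, take $f=\frac12(1-\Psi_1)(A-\frac12)$, where $A$ is the average of the other signs. Mixing $P(\cdot\,|\,\Psi_1=1)$ with a point mass in (1) shows that the EVaR is at least $c/m$. Yet exponentially many samples are needed before a positive loss is likely to be observed.

The exponent in Theorem 3.1 depends on $\alpha$ through the net $\mathcal N$. For fair signs we can remove this dependence. The next lemma shows that, outside a bounded set of factors, the tilted law lies in the high-temperature regime. Its proof uses a device from Stein's method for spin systems [21]. Here $\varphi=\Psi$, and we put $V=4\beta+2$.

**Lemma 3.4** *For every $F$ there is $\kappa>0$, depending only on $F$ and $\alpha$, with the following property. Let $f$ be quadratic in fair signs, with $D_{KL}(P_f\|P)\le\beta$ and $\|J\|_F\le F$. If every row of $J$ has norm at most $\kappa$, then the largest eigenvalue $\lambda$ of $J$ is at most $1-1/(4V)$.*

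*Proof* Expectations are under $P_f$, and implicit constants depend only on $F$ and $\alpha$. We may assume $\lambda\ge1/2$. A corresponding unit eigenvector $v$ then satisfies $|v_i|\le2\kappa$.

By (3) and the Donsker–Varadhan formula, $\mathrm E(u^T\Psi)^2\le V$ for every unit vector $u$. With $Y=v^T\Psi$ and $r=J\Psi$, it follows that

$$\mathrm EY^2\le V,\qquad\mathrm E|r|^2\le VF^2,\qquad|\mathrm E\Psi|\le\sqrt V .$$

Let $T_i=\tanh(h_i+r_i)$, which is the conditional mean of $\Psi_i$ given the other signs, and let $t_i=\tanh h_i$. Since $|T-t|\le|r|$ and $\mathrm ET=\mathrm E\Psi$, both $|t|$ and $\mathrm E|T|$ are $O(1)$.

Taylor's formula gives $T_i=t_i+(1-t_i^2)r_i+O(r_i^2)$. As $v^Tr=\lambda Y$,

$$Z:=v^T(\Psi-T)=(1-\lambda)Y-v^Tt+R,\qquad\mathrm E|R|=O(\kappa).\tag{9}$$

Let $g(y)=\sqrt V\arctan(y/\sqrt V)$. This function is bounded, increasing and $1$-Lipschitz, and $g''$ is bounded. By Jensen's inequality, $\mathrm Eg'(Y)\ge1/2$. Because $\Psi_i-T_i$ is orthogonal to every function of the other signs,

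$$\begin{aligned}\mathrm E[Zg(Y)]&=\sum_iv_i\,\mathrm E\big[(\Psi_i-T_i)\big(g(Y)-g(Y-v_i\Psi_i)\big)\big]\\&=\sum_iv_i^2\,\mathrm E\big[(1-\Psi_iT_i)g'(Y)\big]+O(\kappa)\ \ge\ \tfrac12-O(\kappa).\end{aligned}$$

The last step uses $\sum_iv_i^2|T_i|\le2\kappa|T|$.

Since $\mathrm EZ=0$, (9) shows that the left side equals $(1-\lambda)\operatorname{cov}(Y,g(Y))+O(\kappa)$. The covariance lies in $[0,V]$. For small $\kappa$, we conclude that $1-\lambda\ge1/(4V)$. □

**Theorem 3.2** *For fair signs, the scheme of Theorem 3.1 can be made to run in time $C(\alpha)$ times a polynomial in the input length and $1/\varepsilon$ whose degree does not depend on $\alpha$.*

*Proof* We use the following case of [14, Theorem 1.1]. Let $A$ be a symmetric $n\times n$ matrix with no eigenvalue above $1-1/c$, where $c>1$, and let its negative eigenvalues sum to $-\Lambda$. Then, for any $h$, the sum $\sum_{x\in\{\pm1\}^n}e^{h^Tx+x^TAx/2}$ can be estimated within a factor $e^\varepsilon$ in randomized time $O((\|A\|_{\rm op}n)^{O(1)}e^{O(c\Lambda)}/\varepsilon^2)$, with absolute implicit constants.

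At each remaining grid point, enlarge $S$ by the at most $F^2/\kappa^2$ factors whose rows in $J^S$ have norm above $\kappa$. Discard the point if the new $J^S$ has an eigenvalue above $1-1/(5V)$.

The point $\hat t$ survives. Indeed, by the chain rule, some value of the factors in $S$ leaves a conditional law of relative entropy at most $\beta$. Lemma 3.4 applies to that law, and $J^S$ does not depend on the value.

Now use the quoted algorithm in place of Lemma 3.3, with $A=J^S+I/(8V)$ and $c=16V$. Here $\Lambda\le8VF^2$, and the added identity multiplies the sum by a known number. All other steps have absolute exponents. □

## 4 Cubic Losses

We first put a known hardness result into operator form. For an array $c(v,j)$ indexed by vertices $v$ and labels $j$, write

$$\|c\|^2=\mathrm E_v\sum_jc(v,j)^2,\qquad\bar c(v)=\sum_j|c(v,j)|,\qquad\|\bar c\|^2=\mathrm E_v\,\bar c(v)^2,$$

where $v$ is uniform. For a labeling $\ell$, let $1_\ell(v,j)$ be the indicator of $j=\ell(v)$. The ratio bounded below is the parameter $\lambda_+$ of Dinur and Steurer [18], and the proof follows their method.

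**Lemma 4.1** *From a 3-SAT formula of size $n$ and an integer $k\ge1$, one can compute in time $n^{O(k)}$ a nonnegative rational matrix $G$, with rows and columns indexed by $[N]\times[L]$, such that $\|Gc\|\le\|\bar c\|$ for all $c\ge0$, and:*

*(i) if the formula is satisfiable, there are labelings $\ell,\ell'$ with $(G1_{\ell'})(u,\ell(u))=1$ for all $u$;*

*(ii) otherwise, $\|Gc\|\le\lambda\|\bar c\|$ for all $c\ge0$, where $\lambda=0.9^{k/2}$.*

*Proof* A projection game is a distribution of triples $(u,v,\pi)$. Here $u\in U$ and $v\in U'$ have uniform marginals, and $\pi$ maps labels to labels. Its value is the maximum of $\Pr(\pi(\ell'(v))=\ell(u))$ over labelings. By [22–24], 3-SAT reduces in polynomial time to distinguishing value $1$ from value at most $1/16$. Copying vertices does not change the value, so we may assume $|U'|=2|U|$.

Define

$$(G_0c)(u,i)=\mathrm E_{(v,\pi)|u}\sum_{j:\pi(j)=i}c(v,j).$$

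The Cauchy–Schwarz inequality gives $\|G_0c\|\le\|\bar c\|$ for every real array $c$. If $c\ge0$ and $\bar c\equiv1$, then $\|G_0c\|^2\le\mathrm E_u\max_i(G_0c)(u,i)$, which is at most the value of the game.

Add $|U|$ new vertices to $U$, each joined to a uniform $v$ by a constant map $\pi$. A game of value $1$ keeps that value. The operator $G_1$ of the new game satisfies

$$\|G_1c\|^2=\tfrac12\|G_0c\|^2+\tfrac12(\mathrm E\bar c)^2,\qquad c\ge0 .$$

Suppose that the original value is at most $1/16$, and normalize $\|\bar c\|=1$. If $\mathrm E\bar c\le7/8$, the right side is at most $113/128$. Otherwise $\|\bar c-1\|\le1/2$. Write $c=\bar c\,p$, where each $p(v,\cdot)$ is a probability vector. Then

$$\|G_0c\|\le\|G_0p\|+\|\bar c-1\|\le\tfrac34,$$

so the right side is at most $25/32$. In both cases $\|G_1c\|^2\le0.9\|\bar c\|^2$.

Finally, such bounds multiply under tensor products. Let nonnegative matrices $A,B$ satisfy them with constants $\lambda_A,\lambda_B$. For $c\ge0$, put $c_v=\sum_jc(v,j,\cdot,\cdot)$. Apply the bound for $A$ at each output index of $B$, and then the bound for $B$:

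$$\|(A\otimes B)c\|^2\le\lambda_A^2\,\mathrm E_v\|Bc_v\|^2\le\lambda_A^2\lambda_B^2\|\bar c\|^2 .$$

Hence $G=G_1^{\otimes k}$ satisfies the stated bounds, and product labelings give (i). □

We now turn this matrix into a loss. Each label vector is encoded by a long block of signs, which makes ordinary fluctuations negligible.

**Theorem 4.1** *Fix any rational $\alpha\in\,]0,1[$. For cubic polynomials $f$ in $m$ fair signs with $\mathrm Ef=0$ and $|f|\le1$, it is NP-hard to approximate $\mathrm{EVaR}_{1-\alpha}(f)$ within any constant factor. For every $\delta\in\,]0,1[$, no polynomial-time algorithm attains the factor $2^{(\log m)^{1-\delta}}$ unless NP has quasi-polynomial-time algorithms.*

*Proof* Take $G$ from Lemma 4.1. Put $R=8NL$, and let $t$ be the least power of two with $t\ge\max\{R^3,\beta\}$. Let $H$ consist of $L$ rows of the $t\times t$ Sylvester–Hadamard matrix, so that $HH^T=tI$.

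Use $m=2Nt$ fair signs, arranged in blocks $x_u,y_v\in\{\pm1\}^t$ for $u,v\in[N]$. Define

$$a(u,\cdot)=Hx_u/t,\qquad b(v,\cdot)=Hy_v/t,\qquad f=\mathrm E_u\sum_ia(u,i)\,(Gb^2)(u,i),$$

where $b^2$ is the entrywise square. This polynomial is cubic. It has mean zero because it is linear in $x$. The vectors $a(u,\cdot)$ and $b(v,\cdot)$ have norm at most $1$, so $|f|\le\|a\|\,\|Gb^2\|\le1$.

Suppose that the formula is satisfiable. Let $x_u$ and $y_v$ be the rows $\ell(u)$ and $\ell'(v)$ of $H$. Then $a=1_\ell$, $b=1_{\ell'}$ and $f=1$. By (2),

$$\Delta(f)\ge\beta/m.\tag{10}$$

Suppose that it is unsatisfiable. Put

$$T=t\sum_u|a(u,\cdot)|^2+t\sum_v|b(v,\cdot)|^2=\tfrac m2\big(\|a\|^2+\|b\|^2\big).$$

Then $T=|\Pi\Psi|^2$ for an orthogonal projection $\Pi$ of rank $2NL$. By Lemma 4.1(ii),

$$f\le\lambda\|a\|\big(\mathrm E_v|b(v,\cdot)|^4\big)^{1/2}\le\lambda\|a\|\,\|b\|\max_v|b(v,\cdot)|\le\frac{\lambda T}m\min\big\{1,\sqrt{T/t}\big\}.$$

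Take $z=m/(8\lambda)$. If $T\le R$, then $zf\le R^{3/2}/(8\sqrt t)\le1/8$. If $T>R$, then $zf\le T/8\le T/4-NL$. By (3),

$$\mathrm E\,e^{zf}\le e^{1/8}+(2/e)^{NL}\le e,$$

and (1) gives

$$\Delta(f)\le8\lambda(1+\beta)/m.\tag{11}$$

The ratio of (10) to (11) is $c\cdot0.9^{-k/2}$, while $m\le n^{O(k)}$. A large constant $k$ proves the first assertion. For the second, take $k=\lceil(\log n)^{2/\delta}\rceil$. The reduction then runs in quasi-polynomial time, and $(\log m)^{1-\delta}=o(k)$. □

## 5 Optimization

Let $f_1,\dots,f_n$ be losses of order $d$ with $|f_l|\le1$. Consider the portfolio problem

$$\min\Big\{\mathrm{EVaR}_{1-\alpha}\Big(\sum_lw_lf_l\Big):w\ge0,\ \sum_lw_l=1\Big\}.\tag{12}$$

With the CVaR in place of the EVaR, an $\varepsilon$-optimal portfolio is obtained, for every $d$, from a sampled linear program of size polynomial in $n$ and $1/\varepsilon$ [3, Theorem 4.1]. For the EVaR, the answer depends on $d$.

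**Corollary 5.1** *Fix $\alpha$ and $\theta$. For $d=2$ and $\theta$-balanced factors, an $\varepsilon$-optimal solution of (12) can be found in randomized time polynomial in the input length and $1/\varepsilon$. For $d=3$, this is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with fair signs and two assets, one of them riskless.*

*Proof* The objective is convex and Lipschitz. For $d=2$, Theorem 3.1 evaluates it to any inverse-polynomial additive error. By [25], such a function can be minimized over a simplex to accuracy $O(\varepsilon)$ in randomized time polynomial in $n$ and $1/\varepsilon$, using evaluations with error at most $\varepsilon/n$.

For $d=3$, let $f_1$ be the loss of Theorem 4.1, and let $f_2$ be a rational constant $r\in[\beta/(3m),\beta/(2m)]$. Choose the constant $k$ so that the bound (11) is at most $r/2$. The objective equals $w_1\Delta(f_1)+(1-w_1)r$. An $(r/5)$-optimal solution has $w_1\le1/5$ if the formula is satisfiable, and $w_1\ge3/5$ otherwise. □

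## 6 Limits of Generalization

Some restriction on the confidence level is needed in Theorem 3.1. For fair signs and $\alpha=2^{-m}$, the EVaR equals $\max f$, and its evaluation includes the maximum cut problem. We next consider the dependence on the accuracy.

**Proposition 6.1** *For every fixed $\alpha$, it is #P-hard under Turing reductions to compute the EVaR of a quadratic polynomial in fair signs within $2^{-b}$, where $b$ is given in unary.*

*Proof* For a graph with $M$ edges, let $q$ be the sum of $\Psi_i\Psi_j$ over the edges. Its values are integers in $[-M,M]$, and its moments are integers. Its first $2M$ moments determine its law through a Vandermonde system. The law gives the Ising partition function of the graph, which is #P-hard to compute [11]. We recover the moments one at a time.

Let $S$ be the sum of $k$ further signs, where $k$ is a constant with $k\ln2>\beta$. Put $H_0(z)=(k\ln\cosh z+\beta)/z$. The function $z^2H_0'(z)$ has positive derivative and increases from $-\beta$ to $k\ln2-\beta$. Hence $H_0$ has a unique minimizer $z_0$, and

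$$H_0(z)-H_0(z_0)\ge c\min\{1,(z-z_0)^2\}.$$

For $s>0$ and $X$ independent of $S$ with $|X|\le M$, the EVaR of $S+sX$ is the infimum of

$$H_X(z)=H_0(z)+z^{-1}\ln\mathrm E\,e^{szX}.$$

Put $\eta=sM$. Since $|H_X-H_0|\le\eta$, for small $\eta$ the infimum is attained within $O(\sqrt\eta)$ of $z_0$.

Suppose that the first $j-1$ moments of $q$ are known. Linear programming yields an explicit $X$, supported on the integers in $[-M,M]$, with the same moments. Within $O(\sqrt\eta)$ of $z_0$, Taylor expansion gives

$$H_q(z)-H_X(z)=\frac{s^jz_0^{j-1}}{j!}\big(\mathrm Eq^j-\mathrm EX^j\big)+O\big(C^j\eta^{j+1/2}\big).$$

The same formula therefore holds for the difference of the two minima. The minimum of $H_X$ is an explicit one-dimensional convex problem in $1/z$, and the minimum of $H_q$ is the EVaR of a quadratic polynomial. Taking $s=2^{-\mathrm{poly}(M)}$ and polynomially many bits, we determine the integer $\mathrm Eq^j$ within $1/3$, hence exactly. □

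The last proposition treats rare events and higher degrees. It uses the Motzkin–Straus theorem [26], a standard route to the hardness of testing copositivity and quartic nonnegativity, first proved in [27].

**Proposition 6.2** *Fix $\alpha$.*

*(i) For quadratic polynomials in $m$ independent Bernoulli variables with mean $4^{-m}$, it is NP-hard to approximate $\Delta(f)$ within $2^m$.*

*(ii) For fair signs, fixed even degree $d\ge4$ and any $\delta\in\,]0,1[$, it is NP-hard to approximate $\Delta(f)$ within $m^{d/2-1-\delta}$. Thus the exponent attained by the standard deviation in Proposition 2.1 is optimal unless $\mathrm P=\mathrm{NP}$.*

*Proof* For a graph on $N$ vertices, with $N$ large, and $1\le k<N$, put

$$p(y)=2k\sum_{ij\text{ an edge}}y_iy_j-(k-1)\Big(\sum_iy_i\Big)^2 .$$

If there is no clique of size $k+1$, then $p(y)\le0$ for all $y\ge0$ by [26]. If there is one, $p$ equals $k+1\ge2$ at its indicator vector. In either case $|p(y)|\le N(\sum_iy_i)^2$ for $y\ge0$.

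For (i), take $m=N$ and $f=p(\Psi)$, so that $|\mathrm Ef|\le N^34^{-N}$. Without the clique, $f\le0$, and hence $\Delta(f)\le N^34^{-N}$. With it, (2) applies with $\ell=2N^2$ and gives $\Delta(f)\ge\beta/(2N^2)$.

For (ii), let $u_1,\dots,u_N$ be the averages of $N$ disjoint blocks of $t$ signs, where $t=2N^\kappa$ and $\kappa$ is a large integer constant. Thus $m=Nt$, and $u$ can equal any $0$–$1$ vector. Take $f=p(u_1^2,\dots,u_N^2)\,|u|^{d-4}$. Khintchine's inequality gives

$$|\mathrm Ef|\le N\,\mathrm E|u|^d\le N(Nd/t)^{d/2}.$$

Without the clique, this also bounds $\Delta(f)$. With it, (2) gives $\Delta(f)\ge\beta/m$. The ratio is at least $c\,t^{d/2-1}N^{-d/2-2}$, which exceeds $m^{d/2-1-\delta}$ when $\kappa$ is large. □

## 7 Concluding Remarks

At a fixed confidence level and for balanced independent factors, degree two is the exact limit of efficient approximation of the EVaR, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Tractability thus extends beyond the factorization of the moment-generating function, because the entropy constraint excludes the hard quadratic partition functions. At degree three, the EVaR depends on exponentially rare outcomes that can encode satisfiability, while the CVaR can still be estimated by sampling.

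Two questions remain open. The constants in Sect. 3 are far too large for practical use, and it would be valuable to make the running time polynomial in $1/\alpha$. Also, the best approximation factor is undetermined for odd degrees. For odd $d\ge5$, our bounds place its exponent between $(d-3)/2$ and $(d-2)/2$. For $d=3$, a gap remains between Theorem 4.1 and the factor $O(\sqrt m)$.
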